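# Online Algorithms with Calibrated Predictions of Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration promises that an online algorithm can act on machine-learned advice while knowing nothing else about the data distribution. We determine how far this promise holds when predictions are revised over time, for the general class of *metrical task systems*. The benchmark is the Bayes-optimal online policy. We first show that no calibrated predictor of any function of the input suffices: on systems with at most $N$ states and $N$ steps, every algorithm can lose a factor $\Omega(\log N)$. On ultrametrics, this is the factor achievable with no predictions at all. The remedy is to add *stages*, each of which predicts a function of the future outputs of earlier stages. With $r$ calibrated stages, we give an algorithm whose relative excess cost is $O(\log^4 N/r)$ on every metric and every distribution, with no assumption on the accuracy of the predictor. We also prove that no choice of targets and algorithm beats $\Omega(\log N/(r\log 2r))$, for all $r$ up to $N^{\Omega(1)}$. Thus about $1/\varepsilon$ stages are necessary and sufficient for $(1+\varepsilon)$-optimality, up to polylogarithmic factors.

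## 1 Introduction

Algorithms with predictions use machine-learned advice to improve on worst-case guarantees. Shen, Vitercik and Wikum (2025) proposed that this advice be *calibrated*, which divides the work neatly. The designer names a target, meaning a function of the instance. A learner fits a calibrated predictor of that target. The algorithm then acts on the predictions, with no trust parameter and no other knowledge of the distribution. Shen et al. carried this out for ski rental and a scheduling problem, and raised the question of extending it to online decision-making more broadly.

If all features are available at the start, as in their two case studies, this division loses nothing in principle. For a finite set of instances, take the target to be the indicator vector of the instance. A calibrated prediction is then a true conditional distribution, and the algorithm can optimize against it.

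In many online problems, however, features keep arriving and predictions are revised. The best action today can then depend on *where tomorrow's predictions will be informative*. A prediction about the instance does not convey this. One can add a second predictor whose target depends on the future outputs of the first, then a third, and so on. We call these predictors *stages*. Backward induction recovers the optimal policy with one stage per time step. This paper asks how many stages are really needed.

### 1.1 Our contributions

We answer the question for metrical task systems (MTS), which include ski rental, power management, paging and $k$-server. Let $\varepsilon(N,r)$ be the best relative excess over the Bayes-optimal online policy that $r$ calibrated stages can guarantee, on systems with at most $N$ states and $N$ steps (Definition 2.2).

**Theorem 1.1.** *There are constants $c,C>0$ such that, for all $r\ge1$ and $N\ge(16r)^{21}$,*
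$$\frac{c\,\log N}{r\log(2r)}\;\le\;\varepsilon(N,r)\;\le\;\frac{C\log^4N}{r}.$$
*The upper bound holds for all $N\ge 2$.*

**Few stages suffice.** The upper bound comes from an explicit algorithm with one bounded scalar target per possible move and stage (Theorem 3.2). Requests and features may be arbitrarily correlated, and the predictor need not be accurate. A calibration error of $\alpha$ adds $O(\alpha\log^3N)$ to the excess.

**Many stages are necessary.** The lower bound holds for targets of any dimension and for exact conditional expectations as predictions (Theorem 4.3). It persists if the algorithm also sees the raw features. In particular, a single target loses a factor $\Omega(\log N)$, and a constant factor requires $\Omega(\log N/\log\log N)$ stages. On ultrametrics, the optimal factor is $\Theta(\log N)$ for every fixed number of stages, including zero (Theorem 4.4).

### 1.2 Related work

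**Algorithms with predictions.** For MTS, Antoniadis et al. (2023) use predicted states, and Coester, Tudose and Turoczy (2026) use predicted dual variables. Their bounds grow with the prediction error, which can be large even for a perfectly calibrated predictor. Kesselheim et al. (2026) follow the conditional expectation of the offline optimum, a one-stage scheme in our terms, and recover worst-case competitive ratios. Coester and Tudose (2026) learn near-optimal MTS policies when requests come from an observed finite Markov chain.

For paging, the probabilities that one page is requested before another give a constant factor against the best online policy (Lund, Phillips and Reingold, 1999), improved to $2$ by Pabbaraju and Vakilian (2025). Our lower bound shows that MTS has no such statistic.

**Calibration for decision-making.** Suitable forms of calibration justify best-responding to a prediction in a single decision (Zhao et al., 2021; Gopalan et al., 2023; Kiyani et al., 2025). Our results measure what is lost when decisions are linked by a state.

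**Nested conditional expectations.** Hoover and Keisler (1984) showed that iterated conditional expectations form a strict hierarchy of descriptions of a filtered process. Our lower bound is a quantitative counterpart. The closest quantitative result we know is by Chen and Goldberg (2018). For optimal stopping with payoffs in $[0,1]$, they obtain additive error $1/(r+1)$ from $r$ nested expectations, and show that this rate is tight for their expansion. Zhang and Jaillet (2025) and Cetin, Chen and Goldberg (2025) run first-order methods on policies by nested sampling. Our upper bound is multiplicative and covers every metric, and our lower bound applies to every scheme.

We borrow several techniques. Algorithm 1 has the outline of progressive hedging (Rockafellar and Wets, 1991). Its $1/r$ rate draws on optimistic updates (Rakhlin and Sridharan, 2013) and area convexity (Sherman, 2017). Lemma 3.1 is an online analogue of tree-based oblivious routing. The chains in Section 4 adapt the sum-check protocol of Lund, Fortnow, Karloff and Nisan (1992).

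## 2 Preliminaries

**Metrical task systems.** A system consists of a finite metric space $(M,d)$ of diameter $\Delta>0$, a start state $x_0$ and a horizon $T$. It has *size at most $N$* if $|M|\le N$ and $T\le N$.

An instance is a sequence $I=(c_1,\dots,c_T)$ of requests $c_t:M\to[0,\infty]$, none identically infinite. At time $t$ the algorithm sees $c_t$, chooses a state $x_t$, and pays $d(x_{t-1},x_t)+c_t(x_t)$. Features $X_t$ arrive together with $c_t$. The features and requests are drawn from an unknown joint distribution $\mathcal D$, independently of the algorithm's coins.

**Calibration.** An *$r$-stage scheme* for a system consists of targets $g^1,\dots,g^r$ and a randomized online algorithm. Neither may depend on $\mathcal D$. At time $t$, before moving, the algorithm receives a prediction $f^j_t$ of the vector $g^j_t$ for each $j\le r$. The target $g^j_t$ may be any function of the whole instance and of the predictions $f^1,\dots,f^{j-1}$ at all times, past and future. For $r=1$ the target is a function of the instance, as in Shen et al. (2025).

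A *history* is a filtration $\mathcal H=(\mathcal H_t)$ that contains the requests and predictions up to time $t$. Let $\mathrm{OPT}(\mathcal H)$ be the least expected cost of an $\mathcal H$-adapted policy. That policy may be tailored to $\mathcal D$ and to the predictor.

**Definition 2.1.** A predictor has *max calibration error at most $\alpha$* given $\mathcal H$ if, almost surely,
$$\big\|\mathbb E[g^j_t\mid\mathcal H_t]-f^j_t\big\|_\infty\le\alpha\qquad\text{for all }j,t.$$

When $\mathcal H$ contains only requests and predictions, this is the sequential form of calibration, and $\mathrm{OPT}(\mathcal H)$ is the best possible use of the predictor. When $\mathcal H$ also contains the features, $\alpha=0$ defines the *Bayes predictor*, and $\mathrm{OPT}(\mathcal H)$ is the Bayes-optimal online cost.

**Definition 2.2.** $\varepsilon(N,r)$ is the infimum of the $\varepsilon\ge0$ such that every system of size at most $N$ has an $r$-stage scheme satisfying
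$$\mathbb E[\mathrm{ALG}]\le \mathrm{OPT}(\mathcal H)+\varepsilon\,\big(\mathrm{OPT}(\mathcal H)+\Delta\big)$$
for every distribution, every history, and every predictor with $\alpha=0$.

We use two published results.

**Fact 2.3** (Bubeck et al., 2021). *On every metric space with at most $N$ points, from any start state, some randomized online algorithm has expected cost at most $R\,(\mathrm{OFF}(I)+\mathrm{diam})$. Here $\mathrm{OFF}$ is the offline optimum with a free choice of start, and $R=O(\log^2N)$. On ultrametrics, $R=O(\log N)$.*

The additive term can always be put in this form. Given a competitive algorithm, first feed it an imaginary instance that comes within $\mathrm{diam}$ of maximizing $\mathbb E[\mathrm{ALG}]-R\cdot\mathrm{OFF}$.

**Fact 2.4** (Fakcharoenphol, Rao and Talwar, 2004). *Let $\gamma=\Delta/N^2$ and $D_i=2^i\gamma$. There are random nested partitions of $M$ at levels $0,\dots,h$, where $\Delta\le D_h=O(\Delta)$, with the following properties. Level $0$ consists of singletons, level $h$ is $\{M\}$, and level-$i$ clusters have diameter at most $D_i$. Moreover,*
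$$\tau(x,z):=\sum_i D_i\,\mathbf 1\{x,z\text{ are separated at level }i\}$$
*satisfies $\mathbb E\,\tau(x,z)\le O(\log N)\,(d(x,z)+\gamma)$.*

This is their embedding, applied after raising all nonzero distances to at least $\gamma$.

## 3 Few Stages Suffice

In this section we construct a scheme for every system of size at most $N$. Omitted proofs are in Appendix A.

### 3.1 Setup

**Problem.** We may assume that $\min_xc_t(x)=0$ and $c_t\le2\Delta$. Subtracting the minimum changes the cost of all policies equally. Capping is harmless because an algorithm at a capped state can visit a zero-cost state instead, for at most $2\Delta$ extra movement.

**Flows.** A *move* is a triple $e=(t,x,z)$, meaning "go from $x$ to $z$ at time $t$." Identify each path from $x_0$ with the indicator vector of its moves. Let $\mathcal Y$ be the convex hull of these vectors, and let
$$\mathrm{cost}(y)=\sum_{t,x,z}\big(d(x,z)+c_t(z)\big)\,y_{t,x,z}.$$

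**Following advice about moves.** Our first ingredient is an algorithm that follows an arbitrary vector $p$ of advice about moves, even if $p$ is not a flow.

**Lemma 3.1.** *There are $K=O(\log^3N)$ with $K\ge1$, weights $0\le w_{t,x,z}\le K\Delta$ that depend only on $c_1,\dots,c_t$, and a randomized online algorithm $\mathrm{FOLLOW}$ that receives real numbers $(p_{t,x,z})_{x,z}$ at time $t$, with the following guarantee. Write $\langle a\rangle=\sum_ew_ea_e$. For every instance, every $p$ and every $y\in\mathcal Y$:*

1. *$\mathbb E[\mathrm{FOLLOW}(p)]\le\mathrm{cost}(y)+\langle|p-y|\rangle$, where the expectation is over the algorithm's coins;*
2. *$\langle y\rangle\le K\,(\mathrm{cost}(y)+\Delta/N)$.*

*Proof sketch.* From each state and time we launch an online path called a ghost, in such a way that nearby ghosts soon merge. Every path is a telescoping sum of differences of ghosts, one for each of its moves. Replacing the coefficients of this sum by $p$ gives a signed trajectory, which can be rounded online without loss. The weight $w_e$ bounds what the two ghosts of $e$ pay before they merge. ∎

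### 3.2 Task systems with calibrated predictions

An offline optimum is a poor target, because its moves may be unpredictable. Algorithm 1 instead repeatedly chooses a hindsight flow $y^j$ that trades cost against disagreement with the current advice $p^j$. The next stage then predicts, roughly, whether each move should receive more or less weight. All operations on vectors are coordinatewise.

> **Algorithm 1.** Set $p^0=N^{-4}$, $S^0=0$, $\lambda^0=\lambda^{-1}=0$ and $\mu^0=\mu^{-1}=1$ on every move.
>
> **Targets (computed in hindsight).** For $j=1,\dots,r$:
>
> 1. The stage-$j$ target is $g^j=2\lambda^{j-1}-\lambda^{j-2}+\mu^{j-1}-\mu^{j-2}$. Its coordinates $(t,x,z)$ are predicted at time $t$.
> 2. Given the predictions $f^j$, set $p^j=p^{j-1}\exp(f^j/40)$.
> 3. Let $y^j$ be the least-norm minimizer over $y\in\mathcal Y$ of $\ \mathrm{cost}(y)+2\big\langle\sqrt{(S^{j-1}+y-p^j)^2+(p^j)^2}\,\big\rangle$.
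> 4. Set $S^j=S^{j-1}+y^j-p^j$, $\ \psi^j=\sqrt{(S^j)^2+(p^j)^2}$, $\ \lambda^j=S^j/\psi^j$ and $\mu^j=p^j/\psi^j$.
>
> **Online algorithm.** Run $\mathrm{FOLLOW}$ on $\frac1r\sum_{j=1}^rp^j$.

The time-$t$ coordinates of $p^j$ depend only on the time-$t$ predictions, so the algorithm is online. The targets lie in $[-4,4]$, and we take predictions to lie in the same interval.

**Theorem 3.2.** *If the predictor has max calibration error $\alpha\le1/(4K)$ given $\mathcal H$, then Algorithm 1 satisfies*
$$\mathbb E[\mathrm{ALG}]\le\mathrm{OPT}(\mathcal H)+O\!\Big(\frac{\log^4N}{r}+\alpha\log^3N\Big)\Big(\mathrm{OPT}(\mathcal H)+\frac\Delta N\Big).$$

The proof has two parts: a deterministic inequality, and one application of calibration.

**Prediction-level analysis.** The following bound holds whether or not the predictions are calibrated.

**Lemma 3.3.** *For every instance, all predictions in $[-4,4]$, and every path $y^*$,*
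$$\sum_{j=1}^r\mathrm{cost}(y^j)+2\langle\psi^r\rangle\le r\,\mathrm{cost}(y^*)+O\big(\log N\,\langle y^*\rangle+\langle p^0\rangle\big)+2\sum_{j=1}^r\big\langle(g^j-f^j)(y^*-p^j)\big\rangle .$$

*Proof sketch.* Optimality of $y^j$ reduces the claim to a regret bound for the multiplicative updates of $p^j$. Each turn of the unit vector $(\lambda^j,\mu^j)$ lowers the potential $\psi^j$. That decrease cancels the second-order terms of the regret, so the middle term does not grow with $r$. ∎

**Global analysis.** When $y^*$ is the path of an online policy, calibration controls the last term of Lemma 3.3.

*Proof of Theorem 3.2.* Let $y^*$ be the path of an optimal $\mathcal H$-adapted policy. Write $\mathrm{OPT}=\mathrm{OPT}(\mathcal H)$ and
$$B=\mathrm{OPT}+\frac\Delta N,\qquad U=\frac1r\,\mathbb E\sum_j\mathrm{cost}(y^j),\qquad V=\frac1r\,\mathbb E\langle\psi^r\rangle .$$
We have $S^r=\sum_j(y^j-p^j)$ and $|S^r|\le\psi^r$. Lemma 3.1(1), applied to the average of the $y^j$, therefore gives $\mathbb E[\mathrm{ALG}]\le U+V$.

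For a move $e$ at time $t$, the numbers $w_e$, $y^*_e$ and $p^j_e$ are $\mathcal H_t$-measurable. Hence
$$\mathbb E\big\langle(g^j-f^j)(y^*-p^j)\big\rangle\le\alpha\,\mathbb E\langle y^*+p^j\rangle. \tag{1}$$
Lemma 3.1(2) gives $\mathbb E\langle y^*\rangle\le KB$. Since $\sum_jp^j=\sum_jy^j-S^r$, it also gives
$$\frac1r\,\mathbb E\sum_j\langle p^j\rangle\le K(U+\Delta/N)+V.$$
There are at most $N^3$ moves, so $\langle p^0\rangle\le K\Delta/N$. Taking expectations in Lemma 3.3 and dividing by $r$, we obtain
$$U+2V\le\mathrm{OPT}+O\!\Big(\frac{K\log N}r\Big)B+4\alpha KB+2\alpha KU+2\alpha V .$$
Because $2\alpha\le 1$, this implies
$$(1-2\alpha K)(U+V)\le\mathrm{OPT}+O\!\Big(\frac{K\log N}r+\alpha K\Big)B.$$
Finally, $(1-2\alpha K)^{-1}\le1+4\alpha K$ when $\alpha K\le1/4$. ∎

### 3.3 Comparison to previous work

**Accuracy.** The ski rental guarantee of Shen et al. (2025) is relative to the offline optimum, and approaches $1$ as the mean-squared error and calibration error vanish. Theorem 3.2 compares with the best online policy and contains no accuracy term. It therefore remains informative when the instance is inherently unpredictable.

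**Weaker calibration.** The proof uses calibration only in (1). To compete with a given class of policies, it is enough that this one scalar inequality holds for each stage and each policy in the class.

**Robustness.** Blum and Burch (2000) combine two MTS algorithms at cost $1+\delta$ times the better one plus $O(\Delta/\delta)$. Combining Algorithm 1 with Fact 2.3 in this way adds an $O(\log^2N)$ competitive ratio under arbitrary predictions.

## 4 Many Stages Are Necessary

In this section we prove lower bounds against all schemes. Omitted proofs are in Appendix B.

To see the idea, imagine several rooms, each hosting a series of guessing games. In one room the answers are hinted in advance. The answers are uniformly random in every room, so a prediction about the instance reveals the current hints but not which room will receive hints later. A policy that knows $\mathcal D$ can be there in time.

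A second stage would reveal the right room. But choosing the room is itself a guessing game, and we can hide *its* hints in the same way. The construction below nests such games across $L$ time scales. Within each scale, a chain of length $m$ hides the answer from further stages.

### 4.1 Setup

Fix integers $L,m,A\ge1$ with $A=1$ or $m=1$, and a prime $q$ with $2Lm<q\le4Lm$. Set
$$b_k=m(3A)^k,\qquad H_k=A(3A)^k,\qquad T=2b_L,\qquad P=\frac A{4m}.$$

**Blocks.** The *test times* are $b_L+1,\dots,T$. For each level $k=0,\dots,L-1$, divide them into consecutive *blocks* of length $b_k$. The blocks are nested, so we speak of parents, children and ancestors.

A level-$k$ block $\beta$ with first time $t_\beta$ has the schedule
$$z_i(\beta)=t_\beta-b_k-2(m-i)H_k,\qquad i=1,\dots,m.$$
Since $b_{k+1}=3mH_k\ge b_k+2mH_k$,
$$z_1(\beta)-H_k>z_m(\text{parent of }\beta). \tag{2}$$
For a top-level block, the same calculation gives $z_1(\beta)-H_k>1$.

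**Registers.** A level-$k$ block owns registers $v_1,\dots,v_m$ and $a_1,\dots,a_{m-1}$, each storing an element of $\mathbb F_q$. Each register has a *holding interval*. Its *height* at time $t$ is $H_k$ minus the distance from $t$ to that interval, truncated at zero. It is *live* when its height is positive.

| Register | Holding interval | First live time |
|---|---|---|
| $v_i$, for $i<m$ | $[z_i-1,\ z_{i+1}-1]$ | $z_i-H_k$ |
| $a_i$ | $[z_i+H_k-1,\ z_{i+1}-1]$ | $z_i$ |
| $v_m$ | $[z_m-1,\ t_\beta+b_k-1]$ | $z_m-H_k$ |

**Metric.** A state is a time $t\in\{0,\dots,T\}$ together with a value for each register live at $t$. The start state is the unique state with $t=0$.

Consider $q$ rays joined at their origins, with the path metric. In a given state, place each register on the ray named by its value, at its height. A register that is not live sits at the origin. The distance between two distinct states is the largest distance between the two placements of a register, or $1$ if that is larger. This is a metric, being a maximum of pseudometrics and the discrete metric.

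Advancing from time $t-1$ to time $t$ costs exactly $1$ if no live register changes value. In particular, a register is written for free at its first live time. Changing a level-$k$ register between two times of its holding interval costs at least $2H_k$. Also, $\Delta\le2H_{L-1}\le T$.

**Random values.** A *context* $\kappa$ for a block $\beta$ is a tuple with one element of $\mathbb F_q$ for each proper ancestor of $\beta$. Draw the following independently and uniformly:

- $\sigma_1(\beta,\kappa),\theta_1(\beta,\kappa),\dots,\theta_{m-1}(\beta,\kappa)\in\mathbb F_q$, for every block and context;
- $u_1(\beta),\dots,u_{m-1}(\beta)\in\mathbb F_q\setminus\{0\}$, for every block.

For each block and context, define $\sigma_{i+1}=\sigma_i+\theta_iu_i$. The values $\sigma_1$ of the top-level blocks form the *secret*. Each value of the secret defines one distribution $\mathcal D$.

**Features.** For every block $\beta$ of level $k$ and every context $\kappa$, the features reveal:

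- $\sigma_1$ at time $z_1$, each $\theta_i$ at time $z_i$, and each $u_i$ at time $z_i+H_k$;
- at time $z_m$, the *hint* $\sigma_1\big(\beta',(\sigma_m(\beta,\kappa),\kappa)\big)$ for every child $\beta'$ of $\beta$.

Which variables have been revealed is determined by the revealed values. So, given the features up to any time, the unrevealed $\sigma_1$'s, $\theta$'s and $u$'s remain independent and uniform.

**Requests.** The request $c_t$ is defined by three rules.

1. States whose time is not $t$ cost $\infty$.
2. If $t=z_{i+1}(\beta)-1$ with $1\le i<m$, states violating $v_{i+1}=v_i+a_iu_i$ in the registers of $\beta$ cost $\infty$.
3. If $t$ lies in a level-$0$ block $\beta$, a state costs $P$ unless $v_m(\beta)=\sigma_m(\beta,\kappa)$. Here $\kappa$ lists that state's registers $v_m$ for the ancestors of $\beta$.

All other costs are zero. Each request is determined by the features seen so far.

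**The benchmark.** Let $\mathcal H$ be generated by the features. A policy that knows the secret can write $v_i=\sigma_i$ and $a_i=\theta_i$ in every block, for the context given by its own ancestor registers. Each value is known by the first live time of its register. For $v_1$ this follows from (2) and the hints. The policy obeys rule 2 and passes every test. Every policy pays at least $1$ per step, so $\mathrm{OPT}(\mathcal H)=T$.

### 4.2 Lower bounds with calibrated predictions

**What predictions reveal.** We first show that fewer than $Lm$ stages convey nothing about the secret.

**Lemma 4.1.** *Fix any targets with $r<Lm$ stages. The Bayes predictions at time $t$ are given by a function of the features up to time $t$, and this function is the same for every secret.*

*Proof.* Give $\sigma_i(\beta,\kappa)$ the *rank* $km+m-i$, where $k$ is the level of $\beta$. The secret consists of the variables of rank $Lm-1$. Let $Y_j$ consist of all $u$'s and all $\sigma$'s of rank at most $j$. The instance is a function of $Y_0$.

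Fix $j\le Lm-2$, and condition on the secret and the features up to time $t$. The unrevealed $u$'s are independent and uniform. Each non-secret $\sigma$ is of one of three kinds.

- *Known:* a revealed $\sigma_1$, or a $\sigma_{i+1}$ whose $u_i$ has been revealed. The features determine its value.
- *Pending:* a $\sigma_{i+1}$ for which $\theta_i$ has been revealed but $u_i$ has not. It equals $\sigma_i+\theta_iu_i$, and the features determine $\sigma_i$ and $\theta_i$.
- *Fresh:* an unrevealed $\sigma_1$, or a $\sigma_{i+1}$ whose $\theta_i$ is unrevealed.

For any fixed nonzero values of the $u$'s, the fresh variables are a bijective function of the unrevealed $\theta$'s and the unrevealed non-secret $\sigma_1$'s. Hence the fresh variables are jointly uniform and independent of the $u$'s.

This describes the conditional law of $Y_j$ in terms of the features alone. Moreover, the description uses only three kinds of data:

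- the revealed $u$'s and the known $\sigma$'s in $Y_j$;
- the pair $\sigma_i$ and $\theta_i=(\sigma_{i+1}-\sigma_i)/u_i$, for each pending $\sigma_{i+1}$ in $Y_j$;
- which $\sigma_1$'s in $Y_j$ have been hinted, which is decided by values $\sigma_m$ of rank one higher.

So this conditional law is also a function of $Y_{j+1}$.

Now induct on the stage $j\le Lm-1$. The target $g^j$ depends on the instance and earlier predictions, so it is a function of $Y_{j-1}$. By the above, its conditional expectation at time $t$ is a function of the features up to $t$, and also a function of $Y_j$. None of these functions depends on the secret. ∎

**Performance analysis.** It remains to bound the cost of a policy that sees only the features.

**Lemma 4.2.** *If the secret is uniformly random, every policy adapted to the features has expected cost at least $T+PT/4$.*

*Proof.* We may assume that the policy is deterministic and has finite cost. Write $\hat v_i$ and $\hat a_i$ for the values of its registers at the start of their holding intervals.

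Call a test time $t$ *tampered* if, at some step $t'\le t$, the policy changes a register of a block containing $t$, with both $t'-1$ and $t'$ in the holding interval. Consider a step that makes such a change, and let $k$ be the highest level at which it does so. The step costs at least $2H_k\ge1+H_k$.

If this step tampers with $t$ through a block $\beta$, then $z_1(\beta)\le t'\le t$ and $t\in\beta$. So it tampers with at most $2b_k+2(m-1)H_k$ test times. Since $A(m-1)\le m$,
$$P\,\big(2b_k+2(m-1)H_k\big)\le H_k .$$
Thus the total movement is at least $T$ plus $P$ times the number of tampered test times.

Now fix a test time $t$, lying in blocks $\beta_0\subset\dots\subset\beta_{L-1}$. Let $\kappa_k=(\hat v_m(\beta_{k+1}),\dots,\hat v_m(\beta_{L-1}))$. By (2), this context is determined before time $z_1(\beta_k)$. Call $t$ *lucky* if, for some $k$, one of the following holds in block $\beta_k$ and context $\kappa_k$:

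- $\sigma_1$ is not hinted, and $\hat v_1=\sigma_1$;
- for some $i<m$, $\ \hat v_i\ne\sigma_i$ and $\hat v_i+\hat a_iu_i=\sigma_i+\theta_iu_i$.

The first event has probability at most $1/q$, because $\hat v_1$ is fixed before an unhinted $\sigma_1$ is revealed. In the second, $\hat v_i,\hat a_i,\sigma_i,\theta_i$ are all fixed before $u_i$ is revealed, and at most one value of $u_i$ solves the equation. Therefore
$$\Pr[t\text{ is lucky}]\le\frac{Lm}{q-1}\le\frac12.$$

Suppose $t$ is neither tampered nor lucky. By rule 2, $\hat v_{i+1}=\hat v_i+\hat a_iu_i$ in each $\beta_k$. The top-level $\sigma_1$ is never hinted, so $\hat v_1\ne\sigma_1$ in $\beta_{L-1}$. The mismatch propagates along the chain, giving $\hat v_m\neq\sigma_m$. Consequently $\sigma_1(\beta_{L-2},\kappa_{L-2})$ is not hinted, and the argument repeats down to level $0$. The policy therefore pays $P$ at time $t$.

Each test time that is not lucky thus contributes $P$ beyond the baseline $T$, through movement or service. In expectation, at least half of the $T/2$ test times are not lucky. ∎

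**Theorem 4.3.** *If $N\ge(16r)^{21}$, then $\varepsilon(N,r)=\Omega\big(\log N/(r\log 2r)\big)$. This holds even for algorithms that see the features.*

*Proof.* Let $\Lambda=\lfloor\log N/(21\log16r)\rfloor\ge1$. Choose the parameters as follows.

- If $r+1\le\Lambda$, take $L=r+1$, $m=1$ and $A=\lfloor\Lambda/(r+1)\rfloor$.
- Otherwise, take $L=\Lambda$, $A=1$ and $m=\lceil(r+1)/\Lambda\rceil$.

In both cases,
$$r<Lm\le4r,\qquad m\le 2r,\qquad AL\le\Lambda,\qquad A/m\ge\Lambda/(4r).$$
Hence $q\le16r$. Since $3A\le3^A$, we also have $T+1\le5r\cdot3^\Lambda\le(16r)^\Lambda$. At most $20AL$ registers are live at any time (Lemma B.1). Therefore $|M|\le(T+1)\,q^{20\Lambda}\le N$.

Run any $r$-stage scheme with the Bayes predictor. By Lemma 4.1, its algorithm acts as one feature-adapted policy, the same for all secrets. By Lemma 4.2, some secret gives $\mathbb E[\mathrm{ALG}]\ge T+PT/4$. For that secret, $\mathrm{OPT}(\mathcal H)=T\ge\Delta$. It follows that
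$$\varepsilon(N,r)\ge \frac P8\ge\frac{\Lambda}{128\,r}.\qquad∎$$

Theorems 3.2 and 4.3 together prove Theorem 1.1. A simpler version of the construction gives a sharp result on ultrametrics.

**Theorem 4.4.** *Restricted to ultrametrics, $\varepsilon(N,r)=\Theta(\log N)$ as $N\to\infty$, for every fixed $r\ge0$.*

**Remark 4.5** (Symmetry is essential). Theorem 3.2 fails for asymmetric movement costs. Take $L=A=1$, $m=r+1$ and penalty $P=1$, and extend the test window to $k$ blocks. Charge $0$ for moving to any state reachable by forward steps that change no live register, and $1$ for every other move. The triangle inequality still holds, and the benchmark pays $0$.

Each tampering step now costs $1$ and affects at most $4m$ of the $km$ tests. The proofs above then give $\mathbb E[\mathrm{ALG}]\ge k/8$. The system has size $k\cdot\mathrm{poly}(r)$, so even $N^{\Omega(1)}$ stages leave an excess of $N^{\Omega(1)}$.

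## 5 Conclusion

Once predictions are revised over time, calibrated predictions about the instance are not enough to act near-optimally. An algorithm also needs predictions about future predictions. For metrical task systems, the loss after $r$ stages decays as $1/r$, up to polylogarithmic factors.

Three questions remain open. The first is the exact power of $\log N$ in Theorem 1.1. The second is whether the logarithmic dependence on the horizon can be removed. The third is statistical: we assume calibration given the history, and do not bound the number of samples needed to attain it or the weaker condition (1).

## A Upper Bound Proofs

### Proof of Lemma 3.1

**Step 1: rounding signed trajectories.** Let $W$ be the earth mover's norm on vectors in $\mathbb R^M$ with sum zero. For a sequence $Z_0,\dots,Z_T\in\mathbb R^M$ of constant total mass, define the seminorm
$$\|Z\|=\sum_{t=1}^T\Big(W(Z_t-Z_{t-1})+\sum_xc_t(x)\,|Z_t(x)|\Big).$$
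We claim that if $Z$ is revealed online and $Z_0$ is the point mass at $x_0$, then some online algorithm has expected cost at most $\|Z\|$.

Set $\nu_0=Z_0$. At time $t$, take an optimal transport plan from $\nu_{t-1}+Z_t^-$ to $Z_t^+$. Its cost is $W(Z_t-\nu_{t-1})$. Let $\nu_t$ be the image of $\nu_{t-1}$ under this plan. Then $\nu_t\le Z_t^+$ is a probability vector, and the rest of the plan carries $Z_t^-$ to $Z_t^+-\nu_t$. Hence
$$W(\nu_t-\nu_{t-1})+W(Z_t-\nu_t)\le W(Z_t-\nu_{t-1})\le W(Z_t-Z_{t-1})+W(Z_{t-1}-\nu_{t-1}).$$
Summing over $t$ and using $\nu_t\le|Z_t|$ gives $\|\nu\|\le\|Z\|$. The algorithm moves according to optimal couplings of $\nu_{t-1}$ and $\nu_t$, at expected cost $\|\nu\|$.

**Step 2: guides and ghosts.** Draw the partitions of Fact 2.4. Each level-$i$ cluster divides time into *phases*. A phase ends, and the cluster *ticks*, at the first time when serving the phase's requests offline inside the cluster, from a free start, costs at least $D_i$.

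Each cluster has a *guide*, which is a random online path inside the cluster. The guide restarts the algorithm of Fact 2.3 in each phase and stays put at the tick. Its expected cost over the non-tick times of a phase is $O(RD_i)$.

For a time $s\ge0$ and a state $x$, we define the *ghost* $(s,x)$ at times $t\ge s$. Its level is $0$ if no cluster containing $x$ ticks in $(s,t]$. Otherwise its level is $\min\{h,i+1\}$, where $i$ is the highest level of such a cluster. The ghost is located with the guide of the cluster of $x$ at that level. In particular, it is at $x$ at time $s$.

Let $\Gamma^{s,x}_t$ be the law of its location, over both the partitions and the guides. This law depends only on $c_1,\dots,c_t$. For a move $e=(s,x,z)$, define
$$G^e_t=\mathbf 1\{t\ge s\}\,\big(\Gamma^{s,z}_t-\Gamma^{s-1,x}_t\big),\qquad Z(p)=\Gamma^{0,x_0}+\sum_ep_eG^e .$$
The algorithm $\mathrm{FOLLOW}(p)$ applies Step 1 to $Z(p)$, which can be computed online.

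If $y$ is a path $(\pi_t)$, the sum telescopes to $Z(y)_t=\Gamma^{t,\pi_t}_t$, the point mass at $\pi_t$. By convexity, $\|Z(y)\|\le\mathrm{cost}(y)$ for all $y\in\mathcal Y$. Therefore
$$\mathbb E[\mathrm{FOLLOW}(p)]\le\mathrm{cost}(y)+\sum_e|p_e-y_e|\,\|G^e\|. \tag{3}$$

**Step 3: the weights.** Fix $e=(s,x,z)$ and the partitions. Let $\ell$ be the larger of two levels: the lowest level at which $x$ and $z$ share a cluster, and the level of ghost $(s-1,x)$ at time $s$. If $\ell=0$, the two ghosts of $e$ coincide from time $s$ onward. So assume $\ell\ge1$.

Let $t^*$ be the first time after $s$ at which a cluster of level at least $\ell$ containing $x$ ticks, or $T+1$ if there is none. From time $t^*$ onward, the two ghosts follow the same guide, so their difference vanishes. During $[s,t^*)$ both have level at most $\ell$, and both lie in the level-$\ell$ cluster of $x$. The seminorm of their difference is at most the sum of three contributions.

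- Creating the difference at time $s$ and removing it at time $t^*$ cost at most $D_\ell$ each.
- At time $s$, ghost $(s,z)$ pays $c_s(z)$. The other ghost pays $O(RD_\ell)$ in expectation, because either its guide's cluster does not tick at $s$, or its level is $h$ and $c_s\le2D_h$.
- During $(s,t^*)$, the level of each ghost only rises. Entering level $i$ costs at most $D_i$ in movement. The times spent at level $i$ are non-tick times of a single phase of that cluster. The expected total is thus $\sum_{i\le\ell}O(RD_i)=O(RD_\ell)$.

Let $\chi_s(x)=\sum_iD_i\,\mathbf 1\{\text{the level-}i\text{ cluster of }x\text{ ticks at }s\}$. By the choice of $\ell$, we have $D_\ell\le2(\tau(x,z)+\chi_s(x))$. By convexity of the seminorm, for a large enough constant $C_0$,
$$\|G^e\|\le w_e:=c_s(z)+C_0R\;\mathbb E\big[\tau(x,z)+\chi_s(x)\big].$$
Together with (3), this proves part 1. The weight depends only on $c_1,\dots,c_s$, and it is $O(R\Delta)$.

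**Step 4: the weight of a path.** Fix a path $\pi$ and a level $i$. Consider a time $s$ at which the level-$i$ cluster of $\pi_{s-1}$ ticks. There are two cases.

- The path is in that cluster at every time of the phase. Then it pays at least $D_i$ during the phase. For a fixed level, such phases are disjoint.
- The path enters or leaves the cluster at some step of the phase. Each step is counted in this way at most twice per level.

Summing over levels,
$$\sum_s\chi_s(\pi_{s-1})\le(h+1)\,\mathrm{cost}(\pi)+2\sum_s\tau(\pi_{s-1},\pi_s).$$
Now apply Fact 2.4, with $h=O(\log N)$ and $T\gamma\le\Delta/N$. The total weight of $\pi$ is $O(R\log N)(\mathrm{cost}(\pi)+\Delta/N)$. Part 2 follows by linearity. ∎

### Proof of Lemma 3.3

A dot denotes a backward difference, as in $\dot p^j=p^j-p^{j-1}$. Put
$$\xi^j=y^*-p^j,\qquad\psi^0=p^0,\qquad\omega_j=\sqrt{(\dot\lambda^j)^2+(\dot\mu^j)^2}.$$
Note that $\omega_0=0$.

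**The potential.** The objective in step 3 of Algorithm 1 is convex and differentiable. First-order optimality of $y^j$ gives
$$\mathrm{cost}(y^j)+2\langle\lambda^jy^j\rangle\le\mathrm{cost}(y^*)+2\langle\lambda^jy^*\rangle. \tag{4}$$
In each coordinate, $(\lambda^j,\mu^j)$ is the unit vector in the direction of $(S^j,p^j)$. Hence
$$\lambda^jS^j+\mu^jp^j=\psi^j,\qquad\lambda^jS^{j-1}+\mu^jp^{j-1}=\psi^{j-1}\big(1-\tfrac12\omega_j^2\big).$$
Subtracting, and using $\psi^{j-1}\ge p^{j-1}$,
$$\dot\psi^j\le\lambda^j(y^j-p^j)+\mu^j\dot p^j-\tfrac12p^{j-1}\omega_j^2 .$$
Combine this with (4) and sum over $j$:
$$\sum_j\mathrm{cost}(y^j)+2\langle\psi^r\rangle\le r\,\mathrm{cost}(y^*)+2\langle p^0\rangle+2\langle Q\rangle, \tag{5}$$
where
$$Q=\sum_{j=1}^r\Big(\lambda^j\xi^j+\mu^j\dot p^j-\tfrac12p^{j-1}\omega_j^2\Big).$$
We bound $Q$ in each coordinate separately.

**Summation by parts.** Let $\Phi^j=(\dot\lambda^j-\mu^{j-1})\,\xi^j$. Since $g^j=\lambda^{j-1}+\dot\lambda^{j-1}+\dot\mu^{j-1}$ and $\xi^{j-1}=\xi^j+\dot p^j$, direct expansion gives
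$$\lambda^j\xi^j+\mu^j\dot p^j=g^j\xi^j+\dot\Phi^j+\big(\dot\lambda^{j-1}+\dot\mu^{j-1}+\dot\mu^j\big)\dot p^j. \tag{6}$$
The terms $\dot\Phi^j$ sum to $\Phi^r-\Phi^0\le4y^*+3p^r$.

Consecutive values of $p^j$ differ by a factor of at most $e^{0.1}$. By the AM–GM inequality, the last term of (6) is at most
$$\big(\sqrt2\,\omega_{j-1}+\omega_j\big)|\dot p^j|\le\tfrac14p^{j-2}\omega_{j-1}^2+\tfrac14p^{j-1}\omega_j^2+\frac{4(\dot p^j)^2}{p^{j-1}},$$
where the first term on the right is absent for $j=1$.

Let $\mathrm{KL}(a\|b)=a\ln(a/b)-a+b$. From $\mathrm{KL}(a\|b)\ge(a-b)^2/(2\max\{a,b\})$ we get $(\dot p^j)^2/p^{j-1}\le3\,\mathrm{KL}(p^j\|p^{j-1})$. The terms in $\omega_j^2$ are absorbed by the negative terms of $Q$, leaving
$$Q\le\sum_jg^j\xi^j+4y^*+3p^r+12\sum_j\mathrm{KL}(p^j\|p^{j-1}). \tag{7}$$

**The multiplicative update.** Since $f^j=40\ln(p^j/p^{j-1})$,
$$f^j\xi^j=40\Big(\mathrm{KL}(y^*\|p^{j-1})-\mathrm{KL}(y^*\|p^j)-\mathrm{KL}(p^j\|p^{j-1})\Big).$$
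Also $p^r\le2\,\mathrm{KL}(y^*\|p^r)+2y^*$, because $y^*\in\{0,1\}$ and $\ln p\le p/2$. Substituting both facts into (7) gives
$$Q\le40\,\mathrm{KL}(y^*\|p^0)+10y^*+\sum_j(g^j-f^j)\,\xi^j .$$
Finally, $\mathrm{KL}(y^*\|p^0)\le4y^*\ln N+p^0$. Inserting this into (5) proves the lemma. ∎

## B Lower Bound Proofs

**Lemma B.1.** *In the construction of Section 4.1, at most $20AL$ registers are live at any time.*

*Proof.* In a level-$k$ block, the registers $v_1,\dots,v_{m-1}$ are live on open intervals of length $4H_k$, spaced $2H_k$ apart. So at most two of them are live at once. The registers $a_i$ have shorter intervals with the same spacing. Counting $v_m$, a block has at most five live registers.

All registers of a block are live only within one open interval of length $2b_k+2mH_k=(2+2A)b_k$. For consecutive blocks, these intervals are spaced $b_k$ apart. Hence at most $2+2A\le4A$ blocks per level have a live register at any time. ∎

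### Proof of Theorem 4.4

The upper bound is Fact 2.3, since the expected offline optimum is at most $\mathrm{OPT}(\mathcal H)$.

For the lower bound, let $L=r+1$, $q=2L$ and $A=\lfloor\log N/(L\log q)\rfloor$, and assume $A\ge2$. A state is a table with rows $0,\dots,L-1$, with $A$ columns, and with entries in $\{1,\dots,q\}$. The distance between distinct states is $A^k$, where $k$ is the highest row in which they differ. This is an ultrametric. With $T=A^L$, we have $T\le q^{LA}=|M|\le N$ and $\Delta=T/A$.

For $k=0,\dots,L$, divide $\{1,\dots,T\}$ into level-$k$ blocks of length $A^k$. If $k<L$ and the level-$k$ block $\beta$ is the $i$-th child of its parent, its register $v(\beta)$ is the table entry $(k,i)$.

A context for $\beta$ has one entry for each proper ancestor below level $L$. For each context, draw an independent uniform $\sigma(\beta,\kappa)$. The features reveal it at the first time $t_\beta$ of the block, together with the hints $\sigma(\beta',(\sigma(\beta,\kappa),\kappa))$ for all children $\beta'$. The values at level $L-1$ are the secret. At time $t$, a state costs $1$ unless $v(\{t\})=\sigma(\{t\},\kappa)$, where $\kappa$ lists that state's ancestor registers.

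A policy that knows the secret can rewrite row $k$ with the correct values at the start of each level-$(k+1)$ block. It pays no service cost, so
$$\mathrm{OPT}(\mathcal H)\le\sum_{k<L}A^k\cdot\frac{T}{A^{k+1}}=\frac{LT}A.$$

The proof of Lemma 4.1 applies with $m=1$. So it suffices to consider a deterministic feature-adapted policy under a uniform secret. Let $\hat v(\beta)$ be its register at time $t_\beta-1$.

Call $t$ *tampered* if, for some block $\beta\ni t$, the register $v(\beta)$ changes at a step in $[t_\beta,t]$. A step whose highest changed row is $k$ costs $A^k$ and tampers with at most $A^k$ times. So the movement cost is at least the number of tampered times.

For a block $\beta\ni t$, let $\kappa$ consist of the values $\hat v$ of its ancestors. Call $t$ *lucky* if, for some such $\beta$, the value $\sigma(\beta,\kappa)$ is unrevealed at time $t_\beta-1$ and equals $\hat v(\beta)$. This has probability at most $L/q=1/2$.

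Suppose $t$ is neither tampered nor lucky. Then $\hat v\ne\sigma$ at level $L-1$. The next level is therefore unhinted and also mismatched, and so on down to level $0$. The policy pays $1$ at time $t$.

Hence $\mathbb E[\mathrm{ALG}]\ge T/2$ for some secret, while $\mathrm{OPT}(\mathcal H)+\Delta\le(L+1)T/A$. It follows that
$$1+\varepsilon(N,r)\ge\frac{A}{2(r+2)},$$
which is $\Omega(\log N)$ for fixed $r$. ∎
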